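\documentclass[preprint,12pt]{elsarticle}
\usepackage{dsfont}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathds{E}}
\newcommand{\R}{\mathds{R}}
\newcommand{\Prob}{\mathds{P}}
\newcommand{\En}{\mathcal{E}}

\begin{document}
\begin{frontmatter}
\title{Stochastic minimum-energy control with constrained inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minimum-energy control problem for linear stochastic systems whose input is confined to a closed convex set containing the origin. The coefficients are bounded and may be random, the Brownian motion is scalar, and the quadratic cost is uniformly positive. A projected Hamiltonian system is solvable for all initial and final states if and only if the constrained system is exactly controllable, and it gives the optimal control. We then consider time-invariant systems of dimension at least two, with a freely controlled diffusion and nonnegative drift inputs. For almost every such system, an explicit eigenvector test decides between three behaviours as the horizon $T$ tends to zero: the logarithm of the worst-case energy is $(\ell^2/8+o(1))/T$, where $\ell$ is the minimal control time of a deterministic system; it is of order $\log^2(1/T)/T$; or exact controllability is lost. No test covers all systems, since exact controllability is undecidable even with one nonnegative input.
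\end{abstract}
\end{frontmatter}

\section{Introduction}
Kalman~\cite{kalman} found the control of least energy that moves a linear deterministic system between two given states. For stochastic systems the final state may be a random variable, and the appropriate notion is the {\it exact controllability} of Peng~\cite{peng} (see also~\cite{liupeng},~\cite{sun},~\cite{luwang1}). For deterministic coefficients, and under a rank condition on the diffusion, Gashi~\cite{gashi} proved that exact controllability is equivalent to the solvability of a Hamiltonian system, and obtained the minimum-energy control from its solution. Random coefficients were later treated through duality by Wang, Yang, Yong and Yu~\cite{wyyy}. Bi, Sun and Xiong~\cite{bsx} dispensed with exact controllability, Zhang and Zhang~\cite{zhang} studied linear terminal constraints, and Sun and Wang~\cite{sunwang} solved the related Riccati equation with random coefficients.\\

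In these works the input can take any value, whereas many actuators act in one direction only. The controllability of deterministic systems with such inputs was characterized by Saperstone and Yorke~\cite{sy} and by Brammer~\cite{brammer}. For stochastic systems, input constraints have been studied with a free final state~\cite{huzhou}, and for particular targets of certain evolution equations~\cite{luwang2}. We are not aware of a constrained version of the theorem of~\cite{gashi}. Its Riccati equation and its Gramian are no longer available, because the admissible controls do not form a linear space.\\

In this paper we extend the equivalence of~\cite{gashi} to any closed convex input set containing the origin, with bounded random coefficients and without the rank condition. This step uses convex duality, in the spirit of~\cite{wyyy},~\cite{zhang}. The larger part of the work is to decide when the equivalent conditions hold, and how much energy is then needed. We do so on short horizons for almost every time-invariant system of dimension at least two with a freely controlled diffusion and nonnegative drift inputs. The answer differs from the deterministic one. A deterministic system with a single nonnegative input is never controllable in an arbitrarily short time, and for a controllable system with free inputs the energy grows as a power of $1/T$~\cite{seidman}. In a stochastic system, rare excursions of the Brownian motion can reverse the effect of the input. One nonnegative input may therefore suffice on every horizon, at an exponentially large cost.\\

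The next section states the problem and its dual. Section~\ref{hamsec} treats the Hamiltonian system, and Section~\ref{minsec} the optimal control. The classification of time-invariant systems is in Section~\ref{tisec}. In Section~\ref{undsec} we show that no algorithm decides exact controllability for all of these systems.

\section{Problem formulation}
Let $W(\cdot)$ be a scalar standard Brownian motion on a complete probability space $(\Omega,\mathcal{F},\Prob)$, with augmented natural filtration $(\mathcal{F}_t)$. We write $L^2_T$ for the space of square-integrable $\mathcal{F}_T$-measurable random vectors in $\R^n$, and $L^2_\mathcal{F}(0,T;\R^n)$ for the space of square-integrable progressively measurable processes. A prime denotes transposition, and $\|\cdot\|$ an $L^2$ norm. Inequalities between vectors, and positive and negative parts of vectors, are taken componentwise. The constant $c>0$ may change from line to line, and we often omit the argument $t$.\\

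The control system is
\begin{equation}
dx=(Ax+Bu)dt+(Cx+Du)dW,\qquad x(0)=x_0\in\R^n,\label{sys}
\end{equation}
and the energy of a control is
\[
J(u)=\E\int_0^Tu'Ru\,dt.
\]
Here $A,B,C,D,R$ are bounded progressively measurable matrices, and $R$ is symmetric with $\delta I\leq R\leq\delta^{-1}I$ for a constant $\delta>0$. Let $U\subset\R^m$ be closed and convex, with $0\in U$. We denote by $\mathcal{U}$ the set of $U$-valued processes in $L^2_\mathcal{F}(0,T;\R^m)$, and by $\mathcal{U}(x_0,\xi)$ the set of those for which $x(T)=\xi$ a.s.\\

{\bf Constrained minimum-energy control problem.} {\it Given $x_0\in\R^n$ and $\xi\in L^2_T$, find the control that attains}
\[
\En(x_0,\xi)\equiv\inf\{J(u):u\in\mathcal{U}(x_0,\xi)\},\qquad\inf\emptyset\equiv\infty.
\]

\begin{definition} The constrained system \eqref{sys} is exactly controllable at time $T$ if $\mathcal{U}(x_0,\xi)\neq\emptyset$ for all $x_0\in\R^n$ and $\xi\in L^2_T$.
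\end{definition}

Let $U_\infty\equiv\{u:u+U\subset U\}$ be the recession cone of $U$. The following assumption is used only where it is stated.\\

\noindent{\bf (A)} There are bounded progressively measurable $U_\infty$-valued processes $\psi_i^\pm$ such that $D\psi_i^\pm=\pm e_i$, where $e_1,\dots,e_n$ is the standard basis of $\R^n$.\\

\noindent For $U=\R^m$, this follows from the assumption of~\cite{gashi} that $DM=[I,0]$ for a bounded matrix $M$.\\

We now introduce the dual problem. For $w\in\R^m$ let
\[
h(t,w)\equiv\max_{u\in U}\,[2w'u-u'R(t)u],
\]
and let $\Pi(t,w)$ be the unique maximizer. This is the projection of $R^{-1}w$ onto $U$ in the norm defined by $R$, and it is characterized by
\begin{equation}
[w-R\Pi(w)]'[u-\Pi(w)]\leq0,\qquad\forall u\in U.\label{vi}
\end{equation}
The map $\Pi$ is Lipschitz in $w$, with $\Pi(0)=0$. The function $h$ is convex in $w$, with $0\leq h(w)\leq|w|^2/\delta$.

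To each pair $(K,Z)\in\R^n\times L^2_\mathcal{F}(0,T;\R^n)$ we associate the processes $Y$ and $w$ given by
\[
dY=-(A'Y+C'Z)dt+ZdW,\quad Y(0)=K,\qquad w\equiv B'Y+D'Z.
\]
A backward equation with a Lipschitz generator has a unique square-integrable solution, which is Lipschitz in the terminal value~\cite{pp}. Hence $(K,Z)\mapsto Y(T)$ is an isomorphism onto $L^2_T$. For any solution of \eqref{sys}, It\^o's product rule gives
\begin{equation}
\E[Y'(T)x(T)]-K'x_0=\E\int_0^Tw'u\,dt.\label{ito}
\end{equation}
We define
\begin{align*}
\mathcal{D}(K,Z)&\equiv2\E[Y'(T)\xi]-2K'x_0-\E\int_0^Th(w)dt,\\
P_\xi(K)&\equiv\inf_Z\Big\{\E\int_0^Th(w)dt-2\E[Y'(T)\xi]\Big\},\qquad P\equiv P_0.
\end{align*}
The function $P$ is finite, nonnegative and convex on $\R^n$, and thus continuous. If $U$ is a cone, then $P$ is positively homogeneous of degree two.

\begin{proposition}\label{dual} The function $\En$ is convex, and it is lower semicontinuous in $\xi$. When it is finite, it is attained by a unique control. Moreover,
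\begin{equation}
\En(x_0,\xi)=\sup_{K,Z}\mathcal{D}(K,Z)=\sup_{K\in\R^n}[-2K'x_0-P_\xi(K)].\label{duality}
\end{equation}
\end{proposition}
{\bf Proof.} The set $\mathcal{U}$ is closed and convex, $x(T)$ is a continuous linear function of $(x_0,u)$, and $J$ is the square of an equivalent Hilbert norm. This gives the convexity and the unique minimizer. Suppose that $\xi_j\to\xi$ and $\En(x_0,\xi_j)\leq c$. The corresponding minimizers have a weak cluster point, which belongs to $\mathcal{U}(x_0,\xi)$ and has energy at most $c$. Thus $\En(x_0,\cdot)$ is lower semicontinuous. It is not identically infinite, since $0\in\mathcal{U}$. By \eqref{ito},
\begin{align*}
\sup_\xi\{2\E[Y'(T)\xi]-\En(x_0,\xi)\}&=2K'x_0+\sup_{u\in\mathcal{U}}\E\int_0^T(2w'u-u'Ru)dt\\
&=2K'x_0+\E\int_0^Th(w)dt.
\end{align*}
Since $Y(T)$ ranges over $L^2_T$, this is the conjugate of $\En(x_0,\cdot)$. A proper lower semicontinuous convex function equals its biconjugate (\cite{et}, Chapter I), which gives \eqref{duality}.\qed

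\section{Hamiltonian system of equations}\label{hamsec}
With the input constraint, the Hamiltonian system becomes nonlinear:
\begin{equation}
\left\{
\begin{array}{l}
dX=[AX+B\Pi(B'Y+D'Z)]dt+[CX+D\Pi(B'Y+D'Z)]dW,\\[2mm]
dY=-(A'Y+C'Z)dt+ZdW,\\[2mm]
X(0)=x_0,\quad X(T)=\xi,\quad Y(0)=K.
\end{array}\right.\label{ham}
\end{equation}
As in~\cite{gashi}, a solution is a quadruple $(X,Y,Z,K)$, with $X,Y,Z\in L^2_\mathcal{F}(0,T;\R^n)$ and $K\in\R^n$.

\begin{theorem}\label{thham} The following statements are equivalent:
\begin{itemize}
\item[(i)] equation \eqref{ham} has a solution for all $x_0\in\R^n$ and $\xi\in L^2_T$;
\item[(ii)] the constrained system \eqref{sys} is exactly controllable at time $T$.
\end{itemize}
Under (A), they are also equivalent to:
\begin{itemize}
\item[(iii)] $P(K)/|K|\to\infty$ as $|K|\to\infty$. If $U$ is a cone, this means that $P(K)>0$ for all $K\neq0$.
\end{itemize}
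If (ii) holds, then $X$ and $\Pi(B'Y+D'Z)$ are unique, and the possible vectors $K$ are exactly the minimizers of $2K'x_0+P_\xi(K)$. If in addition $U=\R^m$, then the whole quadruple is unique.
\end{theorem}
{\bf Proof.} ({\it Solvability}) If \eqref{ham} has a solution, then $\Pi(w)\in\mathcal{U}(x_0,\xi)$. Thus (i) implies (ii).

Let (ii) hold. Then $\En(x_0,\cdot)$ is a finite lower semicontinuous convex function on a Hilbert space, and so it is continuous (\cite{et}, Chapter I). In particular, it is bounded on a closed ball of some radius $\rho>0$ around $\xi$. Applying \eqref{duality} at every point of this ball, we obtain
\begin{equation}
\mathcal{D}(K,Z)\leq c-2\rho\|Y(T)\|.\label{coer}
\end{equation}
The functional $\mathcal{D}$ is concave and continuous, and $\|Y(T)\|$ is an equivalent norm of $(K,Z)$. Hence $\mathcal{D}$ attains its maximum, and for each $K$ it attains its maximum over $Z$. For any $u\in\mathcal{U}(x_0,\xi)$, equation \eqref{ito} gives
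\begin{equation}
J(u)-\mathcal{D}(K,Z)=\E\int_0^T[h(w)-2w'u+u'Ru]dt.\label{gap}
\end{equation}
The integrand is nonnegative, and it vanishes if and only if $u=\Pi(w)$. Let $u$ be the minimizer of Proposition~\ref{dual}, and let $(K,Z)$ maximize $\mathcal{D}$. The left-hand side of \eqref{gap} is then zero. Thus $u=\Pi(w)$, and the corresponding state completes a solution of \eqref{ham}.\\

({\it Uniqueness}) For any solution of \eqref{ham}, equation \eqref{gap} gives $J(\Pi(w))=\mathcal{D}(K,Z)$. By \eqref{duality}, $\Pi(w)$ is the unique minimizer, and $(K,Z)$ maximizes $\mathcal{D}$. The solutions therefore correspond exactly to the maximizers of $\mathcal{D}$. Since $\max_Z\mathcal{D}(K,Z)=-2K'x_0-P_\xi(K)$, the description of $K$ follows. If $U=\R^m$, then $w=R\Pi(w)$ is unique. By (ii) and \eqref{ito}, applied to trajectories starting at the origin, $w$ determines $Y(T)$, and thus $(K,Z)$.\\

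({\it Growth of $P$}) Under (ii), the convex function $\En(\cdot,0)$ is finite on $\R^n$, and so it has an upper bound $c_\rho$ on the ball $|x_0|\leq\rho$. By \eqref{duality}, $P(K)\geq2\rho|K|-c_\rho$ for every $\rho$, which gives (iii).

Conversely, (iii) and \eqref{duality} imply that $\En(\cdot,0)$ is finite. Using (A), put $\psi(t,z)\equiv\sum_i[z_i^+\psi_i^+(t)+z_i^-\psi_i^-(t)]$. This function is Lipschitz in $z$, takes values in $U_\infty$, and satisfies $D\psi(z)=z$. Let $(\bar x,\bar z)$ solve the backward equation
\[
d\bar x=[A\bar x+B\psi(\bar z-C\bar x)]dt+\bar zdW,\qquad\bar x(T)=\xi.
\]
The control $\bar u\equiv\psi(\bar z-C\bar x)$ steers $\bar x(0)$ to $\xi$, and $|\bar x(0)|^2+J(\bar u)\leq c\|\xi\|^2$. If $u\in\mathcal{U}(x_0-\bar x(0),0)$, then $u+\bar u\in\mathcal{U}(x_0,\xi)$. Therefore
\begin{equation}
\En(x_0,\xi)\leq2\En(x_0-\bar x(0),0)+c\|\xi\|^2<\infty,\label{split}
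\end{equation}
which is (ii).\qed

\begin{remark}\rm For $U=\R^m$ and deterministic coefficients, $P(K)=K'\bar P(0)K$, where $\bar P$ solves the Riccati equation of~\cite{gashi}. Indeed, $P$ is then the value of the auxiliary control problem used there. Thus (iii) extends the condition $\bar P(0)>0$. In general $P$ is not quadratic, and we do not obtain a closed formula for the solution.
\end{remark}

\begin{remark}\rm If $U$ is a cone and $D$ is constant, then (A) says that $DU=\R^n$, and it is implied by (ii). Otherwise there is $\theta\neq0$ with $\theta'Du\leq0$ on $U$, so that $h(B'Y+D'\theta)\leq h(B'Y)$. By homogeneity, \eqref{coer} with $x_0=0$ and $\xi=0$ gives $\|Z\|^2\leq c\,\E\int_0^Th(w)dt$. For $K=0$ and $Z=\theta1_{[T-\varepsilon,T]}$, the left-hand side is $|\theta|^2\varepsilon$ and the right-hand side is $O(\varepsilon^2)$, which is impossible.
\end{remark}

\section{Minimum-energy control}\label{minsec}
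We now identify the optimal control and estimate the worst-case energy
\[
\En^*_T\equiv\sup\{\En(x_0,\xi):|x_0|^2+\|\xi\|^2\leq1\}.
\]

\begin{theorem}\label{thmin} (Minimum-energy control) Let $(X,Y,Z,K)$ solve \eqref{ham}. The unique minimum-energy control is
\[
u^*=\Pi(B'Y+D'Z),
\]
and $J(u)\geq J(u^*)+J(u-u^*)$ for all $u\in\mathcal{U}(x_0,\xi)$. If $U$ is a cone, then $J(u^*)=\E[Y'(T)\xi]-K'x_0$.
\end{theorem}
{\bf Proof.} By \eqref{vi} and \eqref{ito},
\[
J(u)-J(u^*)-J(u-u^*)=2\E\int_0^T(Ru^*)'(u-u^*)dt\geq2\E\int_0^Tw'(u-u^*)dt=0.
\]
If $U$ is a cone, we can take $u=0$ and $u=2u^*$ in \eqref{vi}. This gives $(u^*)'Ru^*=w'u^*$, and the last claim follows from \eqref{ito}.\qed

\begin{proposition}\label{worst} Let $U$ be a cone, let (A) hold, and put $\underline{P}\equiv\min_{|K|=1}P(K)$. Then, with $1/0\equiv\infty$,
\[
1/\underline{P}\leq\En^*_T\leq c(1+1/\underline{P}).
\]
The constant depends only on the dimensions, the bounds on the data, and an upper bound for $T$.
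\end{proposition}
{\bf Proof.} By \eqref{duality} and homogeneity,
\[
\sup_{|x_0|\leq\rho}\En(x_0,0)=\sup_K[2\rho|K|-P(K)]=\rho^2/\underline{P},\qquad\rho>0.
\]
This gives the lower bound. Together with \eqref{split}, it also gives the upper bound.\qed

\section{Time-invariant systems with nonnegative inputs}\label{tisec}
Consider the reduced system of~\cite{gashi}, with constant coefficients and a sign constraint on the drift input:
\begin{equation}
dx=(Ax+Fv+Gz)dt+(Cx+z)dW,\qquad z(t)\in\R^n,\quad v(t)\geq0.\label{ti}
\end{equation}
Here $F=[f_1,\dots,f_k]$, $u=(z',v')'$, $U=\R^n\times[0,\infty)^k$, and $R$ is constant. Assumption (A) holds. Put $\bar A\equiv A-GC$, and let
\[
d\Phi=-\Phi\bar Adt-\Phi GdW,\qquad\Phi(0)=I.
\]
The role of the controllability Gramian is played by
\[
\Gamma_T(y)\equiv\E\int_0^T|(y'\Phi(t)F)^+|^2dt,\qquad\gamma_T\equiv\min_{|y|=1}\Gamma_T(y).
\]
Both quantities are nondecreasing in $T$. We begin with two lemmas.

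\begin{lemma}\label{gram} System \eqref{ti} is exactly controllable at time $T$ if and only if $\gamma_T>0$. For $T\leq1$ we have $c^{-1}/\gamma_T\leq\En^*_T\leq c/\gamma_T$, with $c$ independent of $T$.
\end{lemma}
{\bf Proof.} We use $\zeta\equiv G'Y+Z$ as the free variable in place of $Z$. Then $h(w)$ lies between $\delta$ and $\delta^{-1}$ times $|\zeta|^2+|(F'Y)^+|^2$, and
\[
dY=-(\bar A'Y+C'\zeta)dt+(\zeta-G'Y)dW.
\]
For $\zeta=0$ we have $Y=\Phi'K$, so that $P\leq\Gamma_T/\delta$. For any $\zeta$ we have $\|Y-\Phi'K\|\leq c\|\zeta\|$, so that $\Gamma_T\leq cP$. The constants are uniform for bounded $T$, and $\gamma_T$ is bounded for $T\leq1$. The claims follow from Theorem~\ref{thham} and Proposition~\ref{worst}.\qed

\begin{lemma}\label{poly} Let $\mathcal{A}$ be the matrix algebra generated by $I,\bar A,G$. There are $c,\kappa>0$ such that, for every linear functional $\phi$ on $\mathcal{A}$ and every $T\in(0,1]$,
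\[
\E\int_0^T\phi(\Phi(t))^2dt\geq c^{-1}T^\kappa|\phi|^2.
\]
\end{lemma}
{\bf Proof.} We have $\Phi(t)\in\mathcal{A}$, and the left-hand side is a quadratic form in $\phi$. If $\phi(\Phi(t)M)$ vanishes on $[0,T]$ for some $M\in\mathcal{A}$, then so do its drift $-\phi(\Phi(t)\bar AM)$ and its diffusion $-\phi(\Phi(t)GM)$. Starting from $M=I$, iterating, and setting $t=0$, we see that the form is positive definite for each $T>0$. Its matrix is an entire function of $T$, since the second moments of $\Phi$ solve a linear equation with constant coefficients. Its determinant is thus at least $c^{-1}T^\kappa$ on $(0,1]$. As its eigenvalues are bounded above there, the smallest one obeys a bound of the same form.\qed\\

Our classification holds for $n\geq2$ under the following assumptions.\\

\noindent{\bf (B1)} Each pair $(G,f_j)$ satisfies Kalman's rank condition.\\

\noindent{\bf (B2)} The only subspaces invariant under both $\bar A$ and $G$ are $\{0\}$ and $\R^n$.\\

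\noindent{\bf (B3)} The eigenvalues of $G$ are simple, and two of them have the same real part only if they are conjugate.\\

Let $\lambda_+$ and $\lambda_-$ be eigenvalues of $G$ with the largest and the smallest real part. By (B1), $l'f_j\neq0$ for every left eigenvector $l$ of $G$ and every $j$. If $\lambda_\pm$ is real, we choose its left and right eigenvectors so that $l_\pm'f_1>0$ and $l_\pm'r_\pm=1$. If both eigenvalues are real, we put
\[
a_+\equiv l_+'\bar Ar_-,\qquad a_-\equiv l_-'\bar Ar_+.
\]

\noindent{\bf (B4)} If $\lambda_+$ and $\lambda_-$ are real, then $a_+a_-\neq0$.\\

For each $C$, these assumptions hold for almost every $(A,G,F)$. Indeed, (B1) and (B2) hold outside proper algebraic sets, and (B3) holds outside a semialgebraic set with empty interior. For fixed $(G,F)$, the numbers $a_\pm$ are nonconstant affine functions of $A$.

The obstruction to controllability turns out to be the sign condition
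\begin{equation}
\lambda_+,\lambda_-\in\R,\qquad l_+'F>0,\quad l_-'F>0,\qquad a_+<0,\quad a_-<0.\tag{S}
\end{equation}
The idea of isolating the entries $a_\pm$ by large controls comes from the work of Jurdjevic and Kupka~\cite{jk} on bilinear systems. Finally, with $\sup\emptyset\equiv0$, let
\[
\ell\equiv\sup\{L\geq0:\mbox{some $y\neq0$ satisfies $y'e^{-sG}F\leq0$ for all $s\in[0,L]$}\}.
\]
Any interval of length $L$ can be used here in place of $[0,L]$. By separation of convex cones, $\ell$ is the infimum of the times at which the deterministic system $\dot x=Gx+Fv$, $v\geq0$, is controllable.

\begin{theorem}\label{tri} Let $n\geq2$ and let (B1)--(B4) hold. Exactly one of the following cases occurs.
\begin{itemize}
\item[(a)] $G$ has no real left eigenvector $l$ with $l'F\leq0$. Then $\ell<\infty$, system \eqref{ti} is exactly controllable at every $T>0$, and
\[
\lim_{T\to0}T\log\En^*_T=\frac{\ell^2}{8}.
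\]
\item[(b)] $G$ has such an eigenvector, and (S) fails. Then \eqref{ti} is exactly controllable at every $T>0$, and for all small $T$,
\[
c^{-1}\frac{\log^2(1/T)}{T}\leq\log\En^*_T\leq c\,\frac{\log^2(1/T)}{T}.
\]
\item[(c)] (S) holds. Then there is $T_0>0$ such that \eqref{ti} is not exactly controllable at any $T\leq T_0$.
\end{itemize}
In particular, \eqref{ham} is solvable for all $x_0$, $\xi$ and $T$ if and only if (S) fails. The conclusion in (a) requires only (B1).
\end{theorem}
{\bf Proof.} The cases are exclusive, since under (S) the eigenvector $l=-l_+$ satisfies $l'F\leq0$. By Lemma~\ref{gram}, it is enough to estimate $\gamma_T$ for small $T$.

Put $N\equiv-\bar A-G^2/2$. It\^o's formula gives the pathwise representation of Doss~\cite{doss}:
\begin{equation}
\Phi(t)=\Psi(t)e^{-W(t)G},\qquad\dot\Psi=\Psi e^{-WG}Ne^{WG},\quad\Psi(0)=I.\label{doss}
\end{equation}
Let $W^*\equiv\sup_{t\leq T}|W(t)|$. If $T|N|e^{2|G|r}\leq1$, then Gronwall's inequality gives
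\begin{equation}
\sup_{t\leq T}|\Phi(t)-e^{-W(t)G}|\leq2T|N|e^{3|G|r}\quad\mbox{on }\{W^*\leq r\}.\label{close}
\end{equation}
We have $\Prob(W^*>r)\leq2e^{-r^2/(2T)}$, and $\sup_{t\leq1}|\Phi(t)|$ has moments of all orders. Suppose that $y'\Phi(t)F\leq0$ for all $t\leq T$ on the event $\{W^*\leq r\}$. By H\"older's inequality, it then follows that
\begin{equation}
\Gamma_T(y)\leq c_\theta|y|^2e^{-\theta r^2/(2T)},\qquad\theta\in(0,1),\quad T\leq1.\label{rare}
\end{equation}

({\it Case (a): finiteness of $\ell$}) This is Brammer's theorem~\cite{brammer}, and we recall the invariant cone argument (see~\cite{afo}). If $\ell=\infty$, then by compactness the closed convex cone $\{y:y'e^{-sG}F\leq0,\ \forall s\geq0\}$ is not $\{0\}$. By (B1) it contains no line. For large $\mu$, it is invariant under $(\mu I+G')^{-1}=\int_0^\infty e^{-\mu s}e^{-sG'}ds$. By the Perron--Frobenius theorem for cones it contains an eigenvector of $G'$, contrary to (a).\\

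({\it Case (a): upper bound for $\gamma_T$}) Let $0<r<r+\varepsilon<\ell/2$. There is $\bar y\neq0$ with $\bar y'e^{-sG}F\leq0$ for $|s|\leq r+\varepsilon$. By (B1), each analytic function $\bar y'e^{-sG}f_j$ has isolated zeros. Hence $y\equiv\int_0^\varepsilon e^{-\sigma G'}\bar y\,d\sigma$ satisfies $y'e^{-sG}F<0$ on $[-r,r]$. By \eqref{close}, the estimate \eqref{rare} applies to $y$ for small $T$. Letting $\theta\to1$ and $r\to\ell/2$, we obtain
\[
\limsup_{T\to0}T\log\gamma_T\leq-\ell^2/8.
\]
For $\ell=0$, this holds because $\gamma_T$ is bounded.\\

({\it Case (a): lower bound for $\gamma_T$}) Let $r>\ell/2$. By compactness there is $b>0$ with the following property: for each unit vector $y$, there are $j$ and $s\in[-r,r]$ such that $y'e^{-sG}f_j\geq3b$. If $\varepsilon>0$ is small, independently of $y$, then $y'e^{-\sigma G}f_j\geq2b$ for $|\sigma-s|\leq\varepsilon$. Fix $\theta\in(0,1)$ and $\rho>(r+\varepsilon)/\sqrt\theta$. By \eqref{close}, for small $T$ we have $y'\Phi(t)f_j\geq b$ on the event $\{|W(t)-s|\leq\varepsilon,\ W^*\leq\rho\}$. For $t\in[\theta T,T]$ and small $T$, the probability of this event is at least
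\[
\frac{2\varepsilon}{\sqrt{2\pi T}}\,e^{-(r+\varepsilon)^2/(2\theta T)}-2e^{-\rho^2/(2T)}\geq e^{-(r+\varepsilon)^2/(2\theta T)}.
\]
Thus $\gamma_T\geq b^2(1-\theta)Te^{-(r+\varepsilon)^2/(2\theta T)}$. Letting $T\to0$, and then $\theta\to1$, $\varepsilon\to0$ and $r\to\ell/2$, we complete the proof of (a).\\

({\it Case (b): upper bound for $\gamma_T$}) Let $l$ be the eigenvector in (b). By (B1), $l'F<0$. Take $r=\log(1/T)/(5|G|)$. For small $T$, on the event $\{W^*\leq r\}$, equation \eqref{close} gives
\[
l'\Phi(t)f_j\leq-c^{-1}T^{1/5}+cT^{2/5}<0.
\]
By \eqref{rare}, $\gamma_T\leq ce^{-r^2/(4T)}$, as required.\\

({\it Case (b): lower bound for $\gamma_T$}) We first show that $\Gamma_T(y)$ controls one component of $y$, up to a very small error. We then use Lemma~\ref{poly} to recover all of $y$.

For a bounded deterministic function $\mu$, let $\chi\equiv\exp(\int_0^T\mu\,dW-\|\mu\|^2/2)$. Then $\E\chi^2=\exp\|\mu\|^2$. By It\^o's product rule, $\Phi_\mu(t)\equiv\E[\chi\Phi(t)]$ solves $\dot\Phi_\mu=-\Phi_\mu(\bar A+\mu G)$. For any deterministic scalar function $\nu\geq0$, the Cauchy--Schwarz inequality gives
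\begin{equation}
y'\int_0^T\Phi_\mu(t)f_j\nu(t)dt\leq e^{\|\mu\|^2/2}\,\|\nu\|\,\Gamma_T(y)^{1/2}.\label{girs}
\end{equation}

Replacing $G$ by $-G$, with $\bar A$ fixed, preserves the law of $\Phi$ and exchanges the indices $+$ and $-$. Since (S) fails, by (B1) and (B4) we may assume one of the following:
\begin{itemize}
\item[1.] $\lambda_+$ is not real;
\item[2.] $\lambda_+$ is real, and $l_+'f_j<0$ for some $j$;
\item[3.] $\lambda_+$ and $\lambda_-$ are real, and $a_+>0$.
\end{itemize}
Put $G^\pm_\varepsilon\equiv\pm G-\varepsilon\bar A$. For small $\varepsilon$, this matrix has a simple eigenvalue $\lambda^\pm_\varepsilon\to\pm\lambda_\pm$, which is real exactly when $\lambda_\pm$ is real. Let $Q^\pm_\varepsilon$ be the real spectral projection associated with $\lambda^\pm_\varepsilon$ and its conjugate. By (B3) and the resolvent integral for the exponential, there is $\vartheta>0$ such that, uniformly in small $\varepsilon$, $s\geq0$ and $p\in\R^n$,
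\begin{equation}
\begin{split}
|e^{sG^\pm_\varepsilon}(I-Q^\pm_\varepsilon)|&\leq ce^{s({\rm Re}\,\lambda^\pm_\varepsilon-\vartheta)},\\
|e^{sG^\pm_\varepsilon}Q^\pm_\varepsilon p|&\geq c^{-1}e^{s\,{\rm Re}\,\lambda^\pm_\varepsilon}|Q^\pm_\varepsilon p|.
\end{split}\label{spec}
\end{equation}
With $\kappa$ as in Lemma~\ref{poly}, we choose
\[
S\equiv\frac{\kappa+2}{\vartheta}\log\frac1T,\qquad\varepsilon\equiv\frac{T}{3S},\qquad\mbox{so that}\quad\frac{e^{-\vartheta S}}{\varepsilon}=3ST^{\kappa+1}=o(T^\kappa).
\]
Let $\sigma_0\equiv1/(1+|G|)$ and $q^\pm(s,j)\equiv\int_s^{s+\sigma_0}e^{\sigma G^\pm_\varepsilon}f_j\,d\sigma$. We claim that for small $T$ there are vectors $p_1,p_2$, each of the form $b\,q^\pm(s,j)$ with $0\leq s\leq S$ and $0<b\leq e^{cS}$, such that
\begin{equation}
Q^+_\varepsilon p_1=-Q^+_\varepsilon p_2,\qquad|Q^+_\varepsilon p_i|=1,\qquad|p_i|\leq c/\varepsilon.\label{opp}
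\end{equation}
By (B1) and $|\lambda_+|\sigma_0<1$, each $|Q^+_\varepsilon q^+(0,j)|$ is bounded away from zero. We take for $p_1$ the normalized multiple of $q^+(0,1)$. In case 1, we take for $p_2$ a multiple of $q^+(\pi/|{\rm Im}\,\lambda^+_\varepsilon|,1)$, since half a period reverses the direction of the projection. In case 2, we take a multiple of $q^+(0,j)$.

In case 3, let $l^\pm_\varepsilon\to l_\pm$ and $r^\pm_\varepsilon\to r_\pm$ be eigenvectors of $G^\pm_\varepsilon$ with $Q^\pm_\varepsilon=r^\pm_\varepsilon(l^\pm_\varepsilon)'$. Since $l_-'f_1>0$, equation \eqref{spec} gives
\[
q^-(S,1)=b_0[r^-_\varepsilon+O(e^{-\vartheta S})],\qquad b_0\geq e^{-cS}.
\]
From $G^+_\varepsilon+G^-_\varepsilon=-2\varepsilon\bar A$ we obtain
\[
(\lambda^+_\varepsilon+\lambda^-_\varepsilon)(l^+_\varepsilon)'r^-_\varepsilon=-2\varepsilon(l^+_\varepsilon)'\bar Ar^-_\varepsilon=-2\varepsilon[a_++o(1)].
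\]
Here $\lambda^+_\varepsilon+\lambda^-_\varepsilon\to\lambda_+-\lambda_->0$, and $e^{-\vartheta S}=o(\varepsilon)$. Hence $(l^+_\varepsilon)'q^-(S,1)\leq-c^{-1}\varepsilon b_0$, whereas $(l^+_\varepsilon)'p_1>0$. As $1/\varepsilon\leq e^{cS}$, a multiple of $q^-(S,1)$ can be taken for $p_2$. This proves the claim.

Let $d\equiv|e^{SG^+_\varepsilon}Q^+_\varepsilon p_1|$ and $\hat p\equiv d^{-1}e^{SG^+_\varepsilon}Q^+_\varepsilon p_1$. By \eqref{spec} and \eqref{opp}, the vectors $d^{-1}e^{SG^+_\varepsilon}p_i$, $i=1,2$, are within $T^\kappa$ of $\hat p$ and $-\hat p$, respectively. Each of them is an integral of the kind appearing in \eqref{girs}. Indeed, if $p_i=b\,q^\pm(s,j)$, take $\mu=-1/\varepsilon$ on $[0,\varepsilon S]$ and $\mu=\mp1/\varepsilon$ afterwards, so that
\[
\Phi_\mu(\varepsilon S+\varepsilon\sigma)=e^{SG^+_\varepsilon}e^{\sigma G^\pm_\varepsilon}.
\]
Take $\nu=b/(\varepsilon d)$ on $[\varepsilon(S+s),\varepsilon(S+s+\sigma_0)]\subset[0,T]$, and $\nu=0$ elsewhere. Then $\|\mu\|^2=9S^2/T$ and $\|\nu\|\leq e^{cS}$. For small $T$, we conclude that
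\begin{equation}
|y'\hat p|\leq e^{5S^2/T}\Gamma_T(y)^{1/2}+T^\kappa|y|,\qquad\forall y\in\R^n.\label{one}
\end{equation}

Now let $|y|=1$. We apply \eqref{one} to $\Phi'(t)y$, square it, and integrate over $[0,T]\times\Omega$. The process $\Phi^{-1}(t)\Phi(t+\cdot)$ is a copy of $\Phi$ independent of $\mathcal{F}_t$, so that $\E\,\Gamma_T(\Phi'(t)y)\leq\Gamma_{2T}(y)$ for $t\leq T$. By (B2), the functional $M\mapsto y'M\hat p$ is nonzero on $\mathcal{A}$. By compactness, its norm is bounded below uniformly over unit vectors $y$ and $\hat p$. Lemma~\ref{poly} thus gives
\[
c^{-1}T^\kappa\leq\E\int_0^T|y'\Phi(t)\hat p|^2dt\leq2Te^{10S^2/T}\Gamma_{2T}(y)+cT^{2\kappa+1}.
\]
Hence $\gamma_{2T}\geq e^{-11S^2/T}$ for small $T$, which completes the proof of (b).\\

({\it Case (c)}) We construct a family of cones that the noise preserves and that the drift enlarges at a bounded rate. Write $y=y_+l_++y_-l_-+y_0$, where $y_\pm=y'r_\pm$ and $y_0\in\{r_+,r_-\}^\perp$. Put
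\[
g_s(y)\equiv y_+e^{s\lambda_+}+y_-e^{s\lambda_-},\qquad\omega(s)\equiv e^{s\lambda_+}+e^{s\lambda_-},
\]
\[
\mathcal{K}_\rho\equiv\{y:y_\pm\geq0\ \mbox{ and }\ |e^{sG'}y_0|\leq\rho\,g_s(y),\ \forall s\in\R\}.
\]
Each $\mathcal{K}_\rho$ is closed and invariant under all $e^{sG'}$, and $|y_0|\leq\rho\,g_0(y)$ on it.

Let $\tilde y\equiv N'y$. By (S), $l_-'Nr_+=-a_->0$, $l_+'Nr_-=-a_+>0$, and $l_\pm'F>0$. We can therefore choose $b,c_1>0$, and then a small $\rho_0>0$, such that every $y\in\mathcal{K}_{2\rho_0}$ satisfies
\begin{equation}
y'F\geq0,\qquad\tilde y_\pm\geq b\,g_0(y)-c_1y_\pm,\qquad|\tilde y_0|\leq c_1g_0(y).\label{thin}
\end{equation}
By (B3), the norm of $e^{sG'}$ on $\{r_+,r_-\}^\perp$ is $o(\omega(s))$ as $|s|\to\infty$. Thus there is $c_2>0$ such that
\[
|e^{sG'}\tilde y_0|\leq\rho_0b\,g_0(y)\omega(s)+c_2g_s(y),\qquad y\in\mathcal{K}_{2\rho_0},\quad s\in\R.
\]
The first term suffices for large $|s|$, and the second one for bounded $s$. Now let $\rho\in[\rho_0,2\rho_0]$, $y\in\mathcal{K}_\rho$ and $0<\tau\leq1/(2c_1)$. Then $(y+\tau\tilde y)_\pm\geq0$, and
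\begin{align*}
g_s(y+\tau\tilde y)&\geq(1-c_1\tau)g_s(y)+\tau b\,g_0(y)\omega(s),\\
|e^{sG'}(y_0+\tau\tilde y_0)|&\leq(\rho+c_2\tau)g_s(y)+\rho_0\tau b\,g_0(y)\omega(s)\leq\frac{\rho+c_2\tau}{1-c_1\tau}\,g_s(y+\tau\tilde y).
\end{align*}
It follows that $(I+\tau N')\mathcal{K}_\rho\subset\mathcal{K}_{\rho+c_3\tau}$, where $c_3\equiv2c_2+4c_1\rho_0$.

Euler's scheme for \eqref{doss} shows that, for every path, $\Phi(t)$ is the limit as $q\to\infty$ of the ordered products
\[
\prod_{i=1}^q\Big(I+\frac tqN\Big)e^{-[W(it/q)-W((i-1)t/q)]G}.
\]
Since $l_+\in\mathcal{K}_{\rho_0}$, we obtain $\Phi'(t)l_+\in\mathcal{K}_{2\rho_0}$ for $t\leq T_0\equiv\rho_0/c_3$. By \eqref{thin}, $\Gamma_{T_0}(-l_+)=0$, and so $\gamma_{T_0}=0$.\qed

\begin{remark}\rm Let $n=2$, $k=1$, $f_1\neq0$, and let $G$ have eigenvalues $\alpha\pm i\beta$ with $\beta>0$. Then $\ell=\pi/\beta$, and
\[
\log\En^*_T\sim\frac{\pi^2}{8\beta^2T}\qquad\mbox{as }T\to0,
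\]
whatever $A$, $C$ and $R$ are. If the sign constraint is removed, which amounts to taking $F=[f_1,-f_1]$, then Lemmas~\ref{gram} and~\ref{poly} bound the energy by a power of $1/T$.
\end{remark}

\section{Undecidability of exact controllability}\label{undsec}
Without the sign constraint, a rank condition decides the exact controllability of \eqref{ti}~\cite{peng}. With the sign constraint and without noise, Brammer's test decides controllability in some finite time. We now show that no such test exists when both are present, so that some restriction on the coefficients in Theorem~\ref{tri} is unavoidable.

\begin{theorem} No algorithm decides, from $n$ and the rational matrices $A,G,F$, whether \eqref{ti} with $C=0$ and $k=1$ is exactly controllable at time $1$. The same holds for exact controllability at some time, and at every time.
\end{theorem}
{\bf Proof.} Given integer $q\times q$ matrices $M_1,M_2$ and integer vectors $\alpha,\beta$, it is undecidable whether
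\begin{equation}
\alpha'M\beta<0\quad\mbox{for some, possibly empty, product $M$ of $M_1$ and $M_2$.}\label{word}
\end{equation}
This follows from the undecidability of the strict threshold problem for probabilistic automata with two letters~\cite{bc}, by subtracting the acceptance probability from the threshold and clearing denominators. We replace $M_i,\alpha,\beta$ by ${\rm diag}(M_i,1)$, $(2\alpha',1)'$, $(\beta',1)'$. This preserves \eqref{word} and makes every $\alpha'M\beta$ odd. Put $M_3\equiv\beta\alpha'$. We construct a system that is exactly controllable at every time if \eqref{word} holds, and at no time otherwise.\\

({\it Construction}) Let $(j_1,j_2,j_3)=(4,3,1)$. Form a directed graph from three closed paths through a vertex $o$. The edges of the $i$-th path have the labels
\[
\underbrace{+\cdots+}_{i}\ \underbrace{-\cdots-}_{j_i}\ \underbrace{+\cdots+}_{j_i}\ \underbrace{-\cdots-}_{i}.
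\]
During their first run the paths follow a common chain $o\to o_1\to o_2\to o_3$, and all their other intermediate vertices are distinct. The last edge of the $i$-th path carries the matrix $M_i$, and all other edges carry $I$. The height of a vertex is the number of $+$ edges minus the number of $-$ edges on a path from $o$ to it. This is well defined, as each closed path is balanced.

Attach a copy of $\R^q$ to each vertex, and consider their direct sum. Let $[p]$ denote the vector with block $p$ at $o$ and zero elsewhere. The matrix $N_\pm$ moves each block along the outgoing edge with label $\pm$, multiplying it by the matrix of that edge. It annihilates the block if there is no such edge. The matrix $H$ multiplies each block by its height. Then $e^{sH}N_\pm e^{-sH}=e^{\pm s}N_\pm$. We take
\[
G=-H,\qquad A=-N_+-N_--H^2/2,\qquad F=f=[\beta],
\]
so that $N=N_++N_-$ in \eqref{doss}. The required system is the restriction of $(A,G,f)$ to the invariant subspace $\mathcal{V}\equiv\mathcal{A}f$, of which a rational basis can be computed. By Lemma~\ref{gram}, it is exactly controllable at time $T$ if and only if $\Gamma_T(y)=0$ implies $y\perp\mathcal{V}$.\\

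({\it If \eqref{word} fails}) In this case $\alpha'M\beta>0$ for all products $M$ of $M_1,M_2,M_3$. We have $Hf=0$ and $\dot\Psi=\Psi(e^WN_++e^{-W}N_-)$. By Picard iteration, $\Phi(t)f$ is a series, with nonnegative coefficients, of products of $N_+$ and $N_-$ applied to $f$. The block at $o$ of each such product is zero or has the form $M\beta$. Thus $y=-[\alpha]$ satisfies $\Gamma_T(y)=0$ for all $T$, while $y'f\neq0$. The system is not exactly controllable at any time.\\

({\it If \eqref{word} holds}) Let $\mathcal{G}_\tau$ be the closure of the set of finite products of matrices $e^{\tau_iN+s_iH}$, where $\tau_i>0$, $s_i\in\R$ and $\sum\tau_i\leq\tau$. These products are the values of \eqref{doss} along piecewise linear paths. The solution of \eqref{doss} is continuous in the path, and the Wiener measure has full support. Hence $\Phi(t)\in\mathcal{G}_t$ for $t>0$, and $\Gamma_T(y)=0$ implies that $y'\Theta f\leq0$ for all $\Theta\in\mathcal{G}_T$.

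Since $\mathcal{G}_\tau\mathcal{G}_{\tau'}\subset\mathcal{G}_{\tau+\tau'}$, the set $\mathcal{G}\equiv\bigcap_{\tau>0}\mathcal{G}_\tau$ is a closed semigroup. It contains every $e^{sH}$. It also contains $e^{tN_\pm}$ for $t>0$, because
\[
e^{\pm sH}\exp(te^{-s}N)e^{\mp sH}=\exp(tN_\pm+te^{-2s}N_\mp)\to e^{tN_\pm}\quad\mbox{as }s\to\infty,
\]
and the time $te^{-s}$ tends to zero. Let $\mathcal{C}$ be the closed convex cone generated by $\mathcal{G}f$. It contains $f$ and is invariant under $\mathcal{G}$.

We claim that $[p]\in\mathcal{C}$ implies $[M_ip]\in\mathcal{C}$ for $i=1,2,3$. With $j_0\equiv0$, we have
\[
\exp(t^bN_-)\exp(t^aN_+)[p]=\sum_{i=0}^3\sum_{j=0}^{j_i}\frac{t^{ai+bj}}{i!\,j!}N_-^jN_+^i[p]\in\mathcal{C}.
\]
For $(a,b)=(1,2)$, $(3,2)$, $(3,1)$, the exponent $ai+bj$ has its unique maximum at $(i,j)=(1,4)$, $(2,3)$, $(3,1)$, respectively. Dividing by the largest power and letting $t\to\infty$, we obtain $N_-^{j_i}N_+^i[p]\in\mathcal{C}$. We next apply $e^{tN_+}$, divide by $t^{j_i}$, and pass to the limit. Finally we apply $e^{tN_-}$, divide by $t^i$, and pass to the limit, noting that no $-$ edge leaves $o$. These two steps traverse the last two runs of the $i$-th path, and they prove the claim.

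For the product $M$ in \eqref{word}, it follows that $[M_3M\beta]=(\alpha'M\beta)f\in\mathcal{C}$. Thus both $f$ and $-f$ belong to $\mathcal{C}$. Suppose that $\Gamma_T(y)=0$. Since $\Phi(t)\mathcal{G}\subset\mathcal{G}_T$ for $t<T$, we obtain $y'\Phi(t)f=0$ for all $t<T$. By Lemma~\ref{poly}, $y\perp\mathcal{A}f$. The system is therefore exactly controllable at every time.\qed

\section{Conclusions}
For bounded random coefficients and a uniformly positive quadratic cost, the equivalence between exact controllability and the solvability of a Hamiltonian system persists under any closed convex input constraint that allows the zero input. The optimal control is a projection of a linear function of the adjoint processes. For almost every time-invariant system of the form \eqref{ti} with $n\geq2$, an eigenvector test decides controllability on short horizons and gives the growth of the energy, while the general decision problem has no algorithmic solution. In case (b) of Theorem~\ref{tri} we have found only the order of $\log\En^*_T$. The exact constant in that case, and the minimal control time in case (c), remain to be determined.

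\end{document}
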